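# A Sharp Control Threshold for SPAM-Robust Lindbladian Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Unknown state preparation and measurement (SPAM) noise hides part of a Lindbladian behind a gauge. We determine how much trusted control removes this obstruction. Suppose that gates are trusted only inside fixed blocks of $b$ qubits, and that the Lindbladian involves $M$ unknown Paulis of arbitrary weight. If $4^b>M$, every coefficient can be learned to any accuracy in polynomial time, under arbitrarily correlated SPAM noise of constant strength. If $4^b\le M$, this is impossible. If $4^b\le M^{1-\theta}$ for a fixed $\theta>0$, learning is NP-hard even when the data determine the Lindbladian uniquely. With single-qubit control, hardness already holds for two-qubit interactions on a graph of degree three. Without sparsity, the best worst-case accuracy for a generator of norm $\Lambda$ is $\Theta(\Lambda/4^b)$. When all gates are trusted, we reach this accuracy at the optimal rate for learning without SPAM noise.

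# Chapter 1. Introduction

Calibration, error mitigation and error correction all depend on an accurate model of a device's noise. For Markovian dynamics that model is the Lindbladian. When SPAM is ideal or known, it can be learned without a locality ansatz [1, 6, 7, 8]. Chen and Yu [4] learn any Lindbladian of strength $\Lambda$ to entrywise accuracy $\epsilon$ in evolution time $\widetilde{\mathcal O}(\Lambda/\epsilon^2)$, which is optimal [5].

Unknown SPAM noise changes the problem, because different models can then produce identical data [9, 10]. Sinha [1] studied this gauge freedom with arbitrary trusted gates. That work shows that about half of the real components of the Chi matrix are unlearnable for some Lindbladians. It learns the others, for $M$-sparse Lindbladians, in evolution time $\widetilde{\mathcal O}(M^{13}n/\epsilon^8)$ with exponential classical processing, and asks what happens under weaker control.

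Two later works treat single-qubit control. Flammia, Sinha and Tong [2] classify the components of local Lindbladians and learn those that are always gauge invariant. They show that complete positivity can fix further Hamiltonian coefficients, and leave open whether such coefficients can be learned in general. Xu, Liu and Chen [3] describe the gauge invariants through cycles of Pauli patterns and show that coherent structure shrinks the gauge.

These results leave two questions. How much trusted entangling control is needed to learn *all* of a Lindbladian? And with less control, can the identifiable coefficients at least be found efficiently?

We show that both answers change at the same scale, $\log_4 M$ jointly controlled qubits. Above this threshold, every coefficient is efficiently learnable, whatever the system size and the weight of the interactions. In particular, the components excluded in [1] are learnable in that paper's model whenever $M<4^n$. Below the threshold, even uniquely identifiable Lindbladians are NP-hard to learn. This answers the general question of [2] in the negative, unless NP = RP.

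The hardness has a different source from that of Cubitt, Eisert and Wolf [14], which comes from choosing a logarithm of a finite-time snapshot. Our learner may use any evolution times and interleave trusted gates adaptively. Its difficulty is finding the gauge in which the dynamics are completely positive.

Chapter 2 sets up the model. Chapter 3 gives the algorithms and the matching impossibility results, and Chapter 4 proves hardness. Chapter 5 lists open questions. Longer proofs are in the appendices.

## 1.1 Notation and Conventions

Hermitian Paulis $P_a$ are labelled by $a\in\mathbb F_2^{2n}$, with $P_aP_u=(-1)^{\langle a,u\rangle}P_uP_a$. The Chi matrix of a superoperator is defined by
$$\Phi[\rho]=\sum_{a,a'}\chi_{aa'}P_a\rho P_{a'}.$$
It is the normalized Choi matrix in the Bell basis, so $|\chi_{aa'}|\le\|\Phi\|_\diamond$. As in [1], the *support* is the set of labels with a nonzero row, and *$M$-sparse* means that the support has at most $M$ elements. The support of a nonzero Lindbladian contains $0$.

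A Hermiticity-preserving, trace-annihilating map $\mathcal L$ is a Lindbladian if and only if $(\chi_{aa'})_{a,a'\ne0}$ is positive semidefinite [15]. Its Hamiltonian coefficients are $h_s=-\mathrm{Im}\,\chi_{s0}$.

The learner knows a bound $\Lambda\ge\|\mathcal L\|_\diamond$. Under the normalization of [1], one may take $\Lambda=M^2$. Accuracy is entrywise in $\chi$, and we assume $\epsilon\le\Lambda$. Algorithms succeed with probability $0.99$, and entries that they do not list are estimated as zero. The notation $\widetilde{\mathcal O}$ hides polylogarithmic factors.

# Chapter 2. Experiments with Block Control

## 2.1 The Model

The $n$ qubits are partitioned into $m$ blocks. The smallest has $b$ qubits, and we write $q=4^b$. A *trusted gate* is a tensor product of unitaries on the blocks. If single-qubit gates and the CNOT gates on some graph are trusted, the blocks are the components of that graph. The case $b=n$ is the control model of [1], and $b=1$ with singleton blocks is that of [2].

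An *experiment* prepares $|0^n\rangle$ and suffers a fixed channel $\mathcal E_{\rm prep}$. It then applies any sequence of trusted gates and evolutions $e^{t\mathcal L}$, suffers a fixed channel $\mathcal E_{\rm meas}$, and measures in the computational basis.

For a $Z$-type Pauli $Q$, define the visibilities
$$\pi_Q=\mathrm{Tr}\big(Q\,\mathcal E_{\rm prep}[|0^n\rangle\langle0^n|]\big),\qquad \nu_Q=2^{-n}\mathrm{Tr}\big(Q\,\mathcal E_{\rm meas}[Q]\big).$$

**Definition 2.1.** A *model* is a triple $(\mathcal L,\mathcal E_{\rm prep},\mathcal E_{\rm meas})$ of a Lindbladian and two channels with positive visibilities. Its *SPAM error* is $\|\mathcal E_{\rm prep}-\mathcal I\|_\diamond+\|\mathcal E_{\rm meas}-\mathcal I\|_\diamond$. It is *identifiable* if every model with the same statistics in all experiments has the same Lindbladian.

Throughout, $\varepsilon_{\rm SPAM}\in(0,1)$ is a constant. SPAM error at most $\varepsilon_{\rm SPAM}$ implies that the visibilities are positive and that $\pi_Q\nu_{Q'}\ge1-\varepsilon_{\rm SPAM}$.

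The *pattern* $\mathrm{pt}(u)\subseteq[m]$ is the set of blocks on which $P_u$ acts nontrivially. Let $Z_j$ act on the first qubit of block $j$. We write $\pi(T)$ and $\nu(T)$ for the visibilities of $Z_T=\prod_{j\in T}Z_j$.

## 2.2 Shifts, Probes and the Gauge

We group the Chi matrix by the *shift* $s=a+a'$, as in [3, 5, 8]. Put $c_s(a)=\omega_{s,a}\chi_{a,a+s}$, where $\omega_{s,a}=2^{-n}\mathrm{Tr}(P_sP_aP_{a+s})$ is a known phase. Then
$$F_s^\Phi(u):=2^{-n}\mathrm{Tr}\big(P_sP_u\Phi[P_u]\big)=\sum_a c_s(a)(-1)^{\langle a,u\rangle}.\tag{2.1}$$
Up to a phase, this is the Pauli transfer matrix entry from $u$ to $u+s$. We omit the superscript when $\Phi=\mathcal L$. In that case $|F_s(u)|\le\Lambda$, and trace annihilation gives $F_s(s)=0$.

The next three lemmas are versions of known facts [2, 3, 10, 12, 13].

**Lemma 2.1 (Probe).** For any $s,u,t$, one experiment yields a random variable of modulus one with mean
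$$\nu(\mathrm{pt}(u+s))\,\pi(\mathrm{pt}(u))\,F_s^{e^{t\mathcal L}}(u).$$

*Proof.* Let $A,B$ be trusted Cliffords. Apply, in order, a uniformly random Pauli $R$, the gate $A$, the evolution, the gate $B^\dagger$, and an independent random Pauli $R'$. For $Z$-type Paulis $Q,Q'$, multiply the measured value of $Q'$ by the commutation signs of $R$ with $Q$ and of $R'$ with $Q'$. The signed averages project onto $Q$ and $Q'$, so the mean is
$$\pi_Q\nu_{Q'}\,2^{-n}\mathrm{Tr}\big(BQ'B^\dagger\, e^{t\mathcal L}[AQA^\dagger]\big).\tag{2.2}$$
Choose $A$ to map $Q=Z_{\mathrm{pt}(u)}$ to $P_u$, and $B$ to map $Q'=Z_{\mathrm{pt}(u+s)}$ to $P_{u+s}$. Finally, multiply by the phase relating $P_{u+s}$ to $P_sP_u$. ∎

For a positive function $\lambda$ on patterns with $\lambda(\emptyset)=1$, define $\mathcal G_\lambda[P_u]=\lambda(\mathrm{pt}(u))P_u$. This map commutes with trusted gates. For $x\in\mathbb R_{>0}^m$, we write $\mathcal G_x$ for the case $\lambda(T)=\prod_{j\in T}x_j$. If all $x_j\le1$, it is a product of depolarizing channels, and $\|\mathcal G_x-\mathcal I\|_\diamond\le2\sum_j(1-x_j)$.

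**Lemma 2.2 (Gauge).** If two models have the same statistics, then $\mathcal L'=\mathcal G_\lambda\mathcal L\mathcal G_\lambda^{-1}$ for some positive $\lambda$.

*Proof.* Probes with $s=0$ and $t=0$ give $\nu\pi=\nu'\pi'$. Put $\lambda=\pi'/\pi=\nu/\nu'$. Differentiating a general probe at $t=0$ gives $F_s^{\mathcal L'}(u)=F_s^{\mathcal L}(u)\,\lambda(\mathrm{pt}(u+s))/\lambda(\mathrm{pt}(u))$. ∎

**Lemma 2.3 (Differentiation).** For $0<\eta\le\Lambda$, there are explicit times $t_i\in[0,1/\Lambda]$ and real weights $w_i$ such that
$$\Big\|\sum_iw_ie^{t_i\mathcal L}-\mathcal L\Big\|_\diamond\le\eta,\qquad w:=\sum_i|w_i|=\mathcal O\big(\Lambda\log^2(2\Lambda/\eta)\big).$$

The proof is in Appendix A.

# Chapter 3. Learning Above the Threshold

In this chapter the SPAM error is at most $\varepsilon_{\rm SPAM}$. The noise is otherwise arbitrary.

**Problem 1.** For which block sizes can the whole Chi matrix be learned, and to what accuracy?

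**Result 1 (Sharp Threshold).** For $M\ge4$, all $M$-sparse Lindbladians can be learned to arbitrary accuracy if and only if $4^b>M$. In that case, polynomial time suffices.

**Result 2 (Resolution Limit).** For general Lindbladians, the best worst-case accuracy is $\Theta(\Lambda/4^b)$. For $b=n$, accuracy $\epsilon+12\Lambda/4^n$ takes evolution time $\widetilde{\mathcal O}(\Lambda/\epsilon^2)$ and polynomial classical time.

## 3.1 Gauge Degrees of Freedom

The impossibility statements come from placing the example of [1] inside one block. On a block of dimension $d=2^b$, with $Z$ acting on its first qubit, define
$$\mathcal D[\rho]=\mathrm{Tr}(\rho)\frac Id=\frac1q\sum_PP\rho P,\qquad \mathcal U[\rho]=Z\,\mathcal D[\rho],\qquad\mathcal V[\rho]=\mathcal D[Z\rho].\tag{3.1}$$
Conjugation by $\mathcal G_x$ on this block fixes $\mathcal D$, multiplies $\mathcal U$ by $x$, and multiplies $\mathcal V$ by $1/x$.

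**Proposition 3.1.** There are two models with the same statistics whose Lindbladians are $4^b$-sparse, have norm at most $\Lambda$, and differ by $\varepsilon_{\rm SPAM}\Lambda/4^{b+1}$ in some entry.

*Proof.* On a smallest block, let $\mathcal L_x=\frac\Lambda2(\mathcal D+x\,\mathcal U-\mathcal I)$. For $0<x\le1$, this resets the block to $(I+xZ)/d$ at rate $\Lambda/2$. Take $x=1-\varepsilon_{\rm SPAM}/2$. The models $(\mathcal L_1,\mathcal I,\mathcal G_x)$ and $(\mathcal L_x,\mathcal G_x,\mathcal I)$ have the same statistics. Their coefficients of $Z\rho$ differ by $\Lambda(1-x)/(2q)$. ∎

## 3.2 Learning the Support

We use the displacement sampling of Chen and Yu [4]. SPAM noise may add false candidates, but it cannot hide true ones.

**Lemma 3.1 (Candidates).** With $\widetilde{\mathcal O}(\Lambda^2/\tau^2)$ experiments of duration at most $1/\Lambda$, we can find a list $C$ of $\mathrm{poly}(\Lambda/\tau)$ labels. It contains $0$ and every label whose row has an entry of modulus at least $\tau$.

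The proof is in Appendix A.

## 3.3 Learning Coefficients

Inverting (2.1) would require $F_s(u)$ for every $u$, and the gauge changes some of these values. We therefore use only inputs for which both $u$ and $u+s$ have full pattern:
$$\Omega_s=\{u:u_j\notin\{0,s_j\}\text{ for every block }j\},\qquad y_s(a)=\mathbb E_{u\in\Omega_s}(-1)^{\langle a,u\rangle}F_s(u).$$
On $\Omega_s$, the SPAM factor in Lemma 2.1 is a single number, which can be measured at $t=0$.

**Lemma 3.2 (Estimation).** Given a list $C$, experiments of duration at most $1/\Lambda$ and polynomial classical processing give the following to accuracy $\eta$.

1. All $y_s(a)$ with $s\in C+C$ and $a\in C\cup\{s\}$, from $\widetilde{\mathcal O}(|C|^2\Lambda^2/\eta^2)$ experiments.
2. If $b=n\ge2$, the same numbers from $\widetilde{\mathcal O}(\Lambda^2\log(2|C|)/\eta^2)$ experiments.
3. All $\chi_{aa}$ with $a\in C$, from $\mathrm{poly}(\Lambda/\eta,\log|C|)$ experiments.

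This is also proved in Appendix A. To relate $y_s$ to the coefficients, note that $\Omega_s$ is a product over blocks. Thus
$$y_s(a)=\sum_{a'}g_s(a+a')\,c_s(a'),\qquad g_s(z)=\mathbb E_{u\in\Omega_s}(-1)^{\langle z,u\rangle}=\prod_jg_{s,j}(z_j).\tag{3.2}$$
Let $q_j\ge q$ be the number of Paulis on block $j$. We have $g_{s,j}(0)=1$, and for $z\ne0$,
$$g_{s,j}(z)=\begin{cases}-1/(q_j-1)&s_j=0,\\-2/(q_j-2)&s_j\ne0,\ \langle z,s_j\rangle=0,\\0&\langle z,s_j\rangle=1.\end{cases}\tag{3.3}$$
In particular, $|g_s(z)|\le\mu:=2/(q-2)$ for every $z\ne0$, however many blocks there are.

**Theorem 3.1 (Resolution Limit).**

1. Every Lindbladian can be learned to accuracy $\epsilon+12\Lambda/4^b$ with $\mathrm{poly}(n,\Lambda/\epsilon)$ experiments and classical time.
2. For $b=n$, this takes $\widetilde{\mathcal O}(\Lambda^2/\epsilon^2)$ experiments and evolution time $\widetilde{\mathcal O}(\Lambda/\epsilon^2)$.
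3. No learner guarantees accuracy below $\varepsilon_{\rm SPAM}\Lambda/(8\cdot4^b)$ with probability greater than $1/2$.

*Proof.* Trace annihilation gives $\sum_{a\ne0}\chi_{aa}=-\chi_{00}\le\Lambda$. Positivity gives $2|\chi_{aa'}|\le\chi_{aa}+\chi_{a'a'}$ for $a,a'\ne0$. Hence $\|c_s\|_1\le3\Lambda$ for every $s$. By (3.2),
$$|y_s(a)-c_s(a)|\le3\Lambda\mu\le12\Lambda/q.$$
Apply Lemmas 3.1 and 3.2 with $\tau=\eta=\epsilon$. For $a,a+s\in C$, report $\hat y_s(a)/\omega_{s,a}$. All other entries are smaller than $\epsilon$. This proves parts 1 and 2, since for $n=1$ the zero estimate suffices. Part 3 follows from Proposition 3.1. ∎

Learning requires evolution time $\Omega(\Lambda/\epsilon^2)$ for $\epsilon\le\Lambda/16$, even for single-qubit dephasing with ideal SPAM [5, Theorem 1.2]. So part 2 is optimal up to logarithms when $\epsilon\ge12\Lambda/4^n$.

## 3.4 Full SPAM-Robust Learning Algorithm

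To remove the error floor, we must invert (3.2) on sparse vectors. The usual coherence argument [16] works for fewer than $4^b/2$ labels. Hermiticity and trace annihilation extend this all the way to the example of Proposition 3.1.

**Lemma 3.3 (Uncertainty Principle).** Let $b\ge2$ and $s\ne0$. Let $W$ be a set of labels with $W+s=W$ and $|W|\le M<4^b$. Then the matrix
$$\Gamma_s(a,a')=g_s(a+a')+(-1)^{\langle a+a',s\rangle},\qquad a,a'\in W,$$
has smallest eigenvalue at least $1/(16M^2)$.

We prove this in Appendix B. It remains to find a suitable $W$. The diagonal of $\chi$ is gauge invariant, and by positivity it confines the rest of the dissipator. In the algorithm we rescale time so that $\Lambda=1$.

**Algorithm 1: Sparse Lindbladian Learning with Block Control**

*Input:* sparsity bound $M$ and accuracy $\epsilon$.

1. Set $\tau=(\epsilon/(64M^4))^2$ and find the list $C$ of Lemma 3.1.
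2. Estimate $\chi_{aa}$ to accuracy $\tau$ for $a\in C$. Set $\hat S=\{0\}\cup\{a\in C:\hat\chi_{aa}>\tau\}$.
3. For each nonzero $s\in C+C$:
   - Set $S_s=\hat S\cup\{s\}$ if this set has at most $M$ elements, and $S_s=\hat S$ otherwise.
   - Set $W_s=S_s\cap(S_s+s)$.
   - Estimate $y_s$ on $W_s$ to accuracy $\sqrt\tau$, and solve $\Gamma_s\hat c_s=\hat y_s$ on $W_s$.
4. Return the diagonal estimates and the entries $\hat\chi_{a,a+s}=\hat c_s(a)/\omega_{s,a}$.

**Theorem 3.2 (Sharp Threshold).** Let $M\ge4$. If $M<4^b$, Algorithm 1 learns every $M$-sparse Lindbladian to accuracy $\epsilon$ with $\mathrm{poly}(n,M,\Lambda/\epsilon)$ experiments and classical time. Each experiment uses block Clifford gates, no ancillas, and one uninterrupted evolution of duration at most $1/\Lambda$. If $M\ge4^b$, no learner attains arbitrary accuracy.

*Proof.* The last statement is Proposition 3.1. Suppose $M<4^b$, so that $b\ge2$, and condition on the success of all estimates.

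Every nonzero $a\in\hat S$ has $\chi_{aa}>0$, so $|\hat S|\le M$. Thus each $W_s$ satisfies the hypotheses of Lemma 3.3. Every $a\notin\hat S$ has $\chi_{aa}\le2\tau$.

Fix a nonzero $s\in C+C$ and a label $a\notin W_s$. We claim that $|c_s(a)|\le\sqrt{2\tau}$.

- If $a\in\{0,s\}$, then $s\notin S_s$. This happens only when $\hat S$ is already the whole support and $s$ lies outside it. So $c_s(a)=0$.
- Otherwise $a$ and $a+s$ are nonzero, and one of them lies outside $\hat S$. Positivity gives the bound.

At most $M$ of the numbers $c_s(a)$ are nonzero. Since $F_s(s)=0$, equation (3.2) remains true with $g_s(a+a')$ replaced by the formula for $\Gamma_s(a,a')$, whose modulus is at most $2$. For $a\in W_s$, therefore,
$$\Big|\hat y_s(a)-\sum_{a'\in W_s}\Gamma_s(a,a')c_s(a')\Big|\le\sqrt\tau+2M\sqrt{2\tau}\le4M\sqrt\tau.$$
By Lemma 3.3, the Euclidean error of $\hat c_s$ on $W_s$ is at most $64M^{7/2}\sqrt\tau\le\epsilon$.

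The diagonal entries in $C$ are accurate to $\tau$. Every remaining entry has a label outside $C$ and is smaller than $\tau$. The cost follows from Lemmas 3.1 and 3.2. ∎

The proof needs sparsity only within each shift. For noise of bounded degree, blocks of constant size are therefore enough.

**Corollary 3.1.** Suppose that each qubit is acted on by at most $\Delta$ Paulis with $\chi_{aa}>0$. If $b\ge2$ and $4^b>2\Delta+2$, then $\mathcal L$ can be learned with $\mathrm{poly}(n,\Delta,\Lambda/\epsilon)$ resources. The Hamiltonian may be arbitrary.

*Proof.* Fix $s\ne0$ and a qubit on which $P_s$ acts. In each pair $\{a,a+s\}$, some label acts on this qubit. So at most $\Delta$ pairs have two positive diagonal entries. Together with $\{0,s\}$, these pairs contain the support of $c_s$. Run Algorithm 1 with $M=2\Delta+2$, always taking $S_s=\hat S\cup\{s\}$. The same pairs contain $W_s$, and the analysis applies unchanged. ∎

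For example, suppose that the jump operators are linear combinations of single-qubit Paulis, as in relaxation, dephasing and collective decay. Then $\Delta=3$, and trusted gates on disjoint *pairs* of qubits suffice. Single-qubit gates do not, by Proposition 3.1.

# Chapter 4. Hardness Below the Threshold

Below the threshold, some Lindbladians have a gauge. Others are still identifiable, because no other generator in their gauge orbit is physical.

**Problem 2.** If a model is identifiable, can its Lindbladian be learned efficiently?

**Result 3 (Hardness).** For $4^b\le M^{1-\theta}$, learning identifiable $M$-sparse Lindbladians is NP-hard. For $b=1$, this holds for two-qubit interactions on a graph of degree three.

We construct a generator whose physical gauges are the satisfying assignments of a Boolean circuit. We must also ensure that experiments on the device do not reveal the assignment. To do so, we make every experiment classically simulable in a known, unphysical gauge. All blocks in this chapter have $b$ qubits.

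## 4.1 Encoding Equations in the Gauge

Besides the maps in (3.1), we use three further maps on a block:
$$\mathcal P[\rho]=\frac{\rho+Z\rho Z}2,\qquad\mathcal R[\rho]=-\frac i2[Z,\rho],\qquad\mathcal N[\rho]=\frac{\mathrm{Tr}(\rho)I-Z\rho Z}{d-1}.$$
All three commute with the gauge. The maps $\mathcal P\pm\mathcal R$ are conjugations by the unitaries $(I\mp iZ)/\sqrt2$. The map $\mathcal N$ is a rotated reduction map [17]. It sends states of the block to states, but it is not completely positive. Its Chi matrix is diagonal, with entry $-1/d$ at $Z$ and positive entries elsewhere.

Take a triangle-free graph on the blocks, of degree at most three. Give each ordered edge $(j,k)$ a function
$$\varphi_{jk}(x)=\alpha_{jk}x+\beta_{jk}/x,\qquad\text{with }|\alpha_{jk}|x+|\beta_{jk}|/x\le1\text{ on }[1/2,8].\tag{4.1}$$
For $x\in\mathbb R_{>0}^m$, define
$$\mathcal A_{jk}^x=\alpha_{jk}x_j\,\mathcal U_j+\frac{\beta_{jk}}{x_j}\mathcal V_j,$$
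$$\mathcal J^x_{jk}=\mathcal D_j\otimes\mathcal P_k+\mathcal A^x_{jk}\otimes\mathcal R_k=\frac12\sum_\pm(\mathcal D_j\pm\mathcal A^x_{jk})\otimes(\mathcal P_k\pm\mathcal R_k),\tag{4.2}$$
$$\mathcal K^x=\sum_{(j,k)}\Big[(\mathcal J^x_{jk}-\mathcal I)+\frac1d(\mathcal N_j-\mathcal I)\Big].\tag{4.3}$$
The last sum includes both orientations of each edge. Write $\mathcal K=\mathcal K^{(1,\dots,1)}$, so that $\mathcal K^x=\mathcal G_x\mathcal K\mathcal G_x^{-1}$.

For $x_j\in[1/2,8]$, the maps $\mathcal D\pm\mathcal A^x_{jk}$ are completely positive. Indeed, they measure $Z$, and on outcome $\sigma=\pm1$ they output the positive operator
$$\frac1d\Big[\Big(1\pm\frac{\sigma\beta_{jk}}{x_j}\Big)I\pm\alpha_{jk}x_jZ\Big].$$
Since $\mathcal R$ annihilates the trace, $\mathcal J^x_{jk}$ is then a channel.

The $\mathcal N$ terms cancel the diagonal entry of $\chi$ at each $Z_j$. Positivity then forces the dissipative entries in that row to vanish, which gives one equation per edge:
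$$\varphi_{jk}(x_j)=\varphi_{kj}(x_k).\tag{4.4}$$

**Lemma 4.1 (Physical Gauges).**

1. If $x\in[1/2,8]^m$ satisfies (4.4), then $\mathcal K^x$ is a Lindbladian. Its Hamiltonian coefficient on an edge is $h_{Z_jZ_k}=\varphi_{jk}(x_j)/q$.
2. If $\lambda$ is any positive function on patterns and $\mathcal G_\lambda\mathcal K\mathcal G_\lambda^{-1}$ is a Lindbladian, then it equals $\mathcal K^x$ for a positive solution $x$ of (4.4).

## 4.2 Encoding Circuits in the Equations

The equation $x+1/x=r+1/r$ has two solutions, $r$ and $1/r$, so the gauge of one block can store a bit. Call a vertex *idle* if all its functions $\varphi_{jk}$ vanish. The generator $\mathcal K^x$ does not depend on idle coordinates, and we set them to $1$.

**Lemma 4.2 (Circuits).** There is an absolute constant $\gamma>0$ with the following property. Given a Boolean circuit and a rational $r\in(1,2]$, we can efficiently construct a graph and functions as in Section 4.1 such that:

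1. The graph depends only on the circuit and has linear size.
2. The positive solutions of (4.4) are in bijection with the satisfying assignments, and they lie in $[1/r,r^3]^m$.
3. Each input bit has an edge on which both sides of (4.4) equal $\gamma r$ if the bit is true, and $\gamma/r$ if it is false.

Lemmas 4.1 and 4.2 are proved in Appendix C.

For a solution $x$, consider the model
$$\mathfrak M_x=\big(\mathcal K^x,\ \mathcal G_{x/r^3},\ \mathcal G_{1/(rx)}\big),\tag{4.5}$$
where the subscripts are computed coordinatewise. Both noise channels are products of depolarizing channels with parameters in $[r^{-4},1]$. Each block is thus depolarized with probability at most $4(r-1)$, and the SPAM error is at most $16m(r-1)$.

The support of $\mathcal K^x$ has at most $q$ labels per block and $q$ more per ordered edge, so $\mathcal K^x$ is $4mq$-sparse. Since $\|\mathcal N\|_\diamond\le3$, each bracket in (4.3) has norm at most $4$, and $\|\mathcal K^x\|_\diamond\le12m$.

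## 4.3 Simulating the Experiments

**Lemma 4.3 (Simulation).** Any experiment on $\mathfrak M_x$ can be sampled classically, to exponentially small error, *without knowing $x$*. The time is polynomial in $m$, $q$, the description length of the experiment and its evolution time.

*Proof.* The gauge commutes with trusted gates. Hence $\mathfrak M_x$ has the statistics of the generator $\mathcal K$ with depolarizing parameters $r^{-3}$ at preparation and $r^{-1}$ at measurement on every block. This description does not involve $x$.

Although $\mathcal K$ need not be a Lindbladian, it generates a classical jump process on products of block states, in the manner of [18]. By (4.3), $\mathcal K=R(\mathcal T-\mathcal I)$, where $R=\mathcal O(m)$ and $\mathcal T$ is a convex combination of the maps $\mathcal J_{jk}$ and $\mathcal N_j$. So $e^{t\mathcal K}$ is the average of $\mathcal T^\ell$ over a Poisson variable $\ell$ of mean $Rt$.

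Store one density matrix per block. The map $\mathcal N_j$ sends a product state to a product state. By (4.2), $\mathcal J_{jk}$ sends it to an explicit mixture of two product states, from which we sample. Trusted gates and depolarizing noise act separately on the blocks. The final measurement can then be sampled block by block. ∎

## 4.4 Full Reduction

An *efficient learner* is a randomized classical algorithm that chooses experiments adaptively. Its running time and total evolution time are $\mathrm{poly}(n,M,\Lambda,1/\epsilon)$.

**Theorem 4.1 (Hardness).** Unless NP = RP, no efficient learner solves either of the following tasks with probability $2/3$.

1. *Single-qubit control.* Fix $p\in(0,1)$. The model is identifiable, and $\mathcal L$ is a sum of bounded two-qubit terms on a graph of degree at most three. Preparation and measurement depolarize each qubit independently with probability at most $p$. Estimate the Hamiltonian coefficients to accuracy $cp$, where $c>0$ is an absolute constant.
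2. *Block control.* Fix $\theta\in(0,1)$ and an efficiently computable block size with $1\le b(M)\le(1-\theta)\log_4M$ for large $M$. The model is identifiable, has SPAM error at most $\varepsilon_{\rm SPAM}$, and has an $M$-sparse Lindbladian. Estimate the Hamiltonian coefficients to a given accuracy $\epsilon$.

If the learner may process the outcomes on a quantum computer, the same holds unless NP ⊆ BQP.

*Proof.* By Valiant and Vazirani [19], NP = RP if a randomized polynomial-time algorithm finds the satisfying assignment of every circuit that has exactly one. A quantum algorithm for this task gives NP ⊆ BQP.

Given such a circuit, apply Lemma 4.2, with $r$ chosen below, and let $x$ be the unique solution. By Lemma 2.2, the Lindbladian of any model with the statistics of $\mathfrak M_x$ is a positive gauge transform of $\mathcal K$. By Lemma 4.1, it equals $\mathcal K^x$. So $\mathfrak M_x$ is identifiable.

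Run the learner and answer its experiments using Lemma 4.3. For each input bit, some Hamiltonian coefficient equals $\gamma r/q$ or $\gamma/(rq)$, according to the value of that bit. Estimates of accuracy $\gamma(r-1)/(3q)$ therefore reveal the assignment.

For part 1, take $b=1$ and $r=1+1/\lceil4/p\rceil$. The depolarizing probabilities are at most $p$, and $r-1\ge p/5$. So $c=\gamma/60$ suffices.

For part 2, take $M=\lceil(4m)^{1/\theta}\rceil$, $b=b(M)$ and $r=1+1/\lceil16m/\varepsilon_{\rm SPAM}\rceil$. Then $4mq\le M$, and the SPAM error is at most $\varepsilon_{\rm SPAM}$. The quantities $n,M,q,\Lambda$ and $1/\epsilon$ are all polynomial in the circuit size. ∎

**Remark.** The obstruction is computational. Within this family, the data are those of $\mathcal K$ with known SPAM noise. Two-block probes therefore estimate each $\alpha_{jk}$ and $\beta_{jk}$. These come from a fixed finite list of rational functions of $r$, so distinct values are separated by an inverse polynomial. Polynomially many experiments thus determine $\mathcal K$ exactly, and exhaustive search then finds $\mathcal L$.

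The coefficients in part 1 are boundary-induced invariants in the sense of [2]. The theorem rules out an efficient method for all such invariants. It does not rule one out under the particular sufficient conditions given there.

# Chapter 5. Conclusions and Outlook

For $M$-sparse Lindbladians, $\log_4M$ jointly controlled qubits mark both an information-theoretic and a computational threshold. With larger blocks, unknown SPAM noise hides nothing, and learning is efficient. With blocks smaller by any constant factor, even a generator determined by the data can be intractable to find. A classification of identifiable coefficients therefore cannot, in general, be turned into an efficient protocol.

Three questions remain. First, our cost is optimal for a single block, but we have not optimized the polynomial for many blocks, and its degree is large. Second, Chapter 3 bounds the SPAM error globally. Constant noise on every qubit can make the full-pattern visibility exponentially small, so our probes are then inefficient. Third, we do not know whether identifiable instances are hard in the window $4^b\le M\le4^{b(1+o(1))}$.

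# Appendix A. Estimation Error and Complexity Analysis

## A.1 Differentiation

*Proof of Lemma 2.3.* Take $t_i=(1-\cos(i\pi/\ell))/(2\Lambda)$ for $0\le i\le\ell$. Let $w_i$ be the derivative at $0$ of the $i$th Lagrange polynomial. These weights alternate in sign, so applying them to the shifted Chebyshev polynomial gives $w=2\ell^2\Lambda$.

The rule differentiates the degree-$\ell$ Taylor polynomial of $e^{t\mathcal L}$ exactly. The remainder has diamond norm at most $1/(\ell+1)!$ on $[0,1/\Lambda]$. The error is thus at most $w/(\ell+1)!$, and $\ell=\mathcal O(\log(2\Lambda/\eta))$ suffices. ∎

Below, a *random time* means $t_i$ with probability $|w_i|/w$.

## A.2 Support Learning

*Proof of Lemma 3.1.* We follow [4], using Lemma 2.3 with $\eta=\tau/2$. Evolve for a random time, with the same uniformly random Pauli applied before and after. The result is a Pauli channel with probabilities $p_a=\sum_i(|w_i|/w)\,\chi_{aa}(e^{t_i\mathcal L})$.

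The Chi matrix of a channel is positive with unit trace. If $|\chi_{aa'}(\mathcal L)|\ge\tau$, it follows that
$$\frac\tau2\le\sum_i|w_i|\,|\chi_{aa'}(e^{t_i\mathcal L})|\le\sum_i|w_i|\sqrt{\chi_{aa}(e^{t_i\mathcal L})}\le w\sqrt{p_a}.$$
So $p_a\ge\tau^2/(4w^2)$, and there are at most $4w^2/\tau^2$ such labels.

Condition on the Pauli error being $a=(a^x,a^z)$. With ideal SPAM the outcome is $a^x$. With noisy SPAM it is $a^x$ with probability at least $1-\varepsilon_{\rm SPAM}/2\ge1/2$. Adding Hadamard gates before and after gives $a^z$ in the same way.

After $\widetilde{\mathcal O}(w^2/\tau^2)$ experiments of each kind, we have seen both halves of every required label with high probability. Let $C$ consist of $0$ and all pairs of observed halves. ∎

## A.3 Coefficient Estimation

*Proof of Lemma 3.2.*

**Part 1.** Fix $s$. Draw a uniform $u\in\Omega_s$ and a random time $t_i$, and run the probe. Multiply the result by $w\,\mathrm{sgn}(w_i)(-1)^{\langle a,u\rangle}$. This variable has modulus $w$. Its mean is $\kappa(y_s(a)+e)$, where $|e|\le\eta$ and $\kappa=\pi([m])\nu([m])\ge1-\varepsilon_{\rm SPAM}$.

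The same samples serve every $a$. Probes at $t=0$ estimate $\kappa$ to accuracy $\mathcal O(\eta/\Lambda)$, which suffices because $|y_s(a)|\le\Lambda$. Hoeffding's inequality and a union bound give the claim, after rescaling $\eta$ by a constant.

**Part 2.** With full Clifford control, the unital part of a channel is known to be accessible despite SPAM noise [11]. We give a bounded estimator that serves all shifts at once.

Draw a uniform Clifford $U$ and independent uniform linear reversible circuits $G,G'$. Run the experiment of (2.2) with $A=UG$ and $B=UH^{\otimes n}G'$, where $H$ is the Hadamard gate.

For each $s\ne0$, write $U^\dagger P_sU\propto Z^vX^{v'}$. If $v=0$ or $v'=0$, record zero. Otherwise take $Q=G^\dagger Z^vG$ and $Q'=G'^\dagger Z^{v'}G'$. Then $AQA^\dagger=\pm P_u$ and $BQ'B^\dagger=\pm P_{u+s}$, with known signs, for some $u\in\Omega_s$ determined by $U$. Given $U$, the Paulis $Q,Q'$ are independent and uniform among nonidentity $Z$-type Paulis. The SPAM factor therefore averages to a constant $\bar\kappa\ge1-\varepsilon_{\rm SPAM}$.

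The law of $u$ is invariant under symplectic maps that fix $s$. By Witt's theorem, it is uniform on each of the two parts of $\Omega_s$ defined by $\langle u,s\rangle=v\cdot v'\in\{0,1\}$. Since $(v,v')$ is a uniform nonzero vector, these parts have probabilities $(d/2-1)/(d+1)$ and $(d/2)/(d+1)$, where $d=2^n\ge4$. Both are at least $1/5$. A known importance weight of at most $5$ thus gives the uniform average on $\Omega_s$.

For $s=0$, use $B=UG'$ and a uniform nonzero $v=v'$. At $t=0$, this experiment also estimates $\bar\kappa$. Now conclude as in part 1, using the same data for all nonzero shifts.

**Part 3.** By (2.1), $\chi_{aa}=\mathbb E_u(-1)^{\langle a,u\rangle}F_0(u)$ with $u$ uniform on all labels. Sample $\mathcal O(\Lambda^2\eta^{-2}\log(2|C|))$ labels $u$. For each one, the SPAM factor of the probe with $s=0$ is its mean at $t=0$. So $F_0(u)$ can be estimated to accuracy $\eta/2$ as in part 1. Averaging these estimates proves the claim. ∎

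# Appendix B. The Uncertainty Principle

*Proof of Lemma 3.3.* Put $N=q/2\ge8$, so that $\mu=1/(N-1)\le1/7$. The size $K=|W|$ is even and less than $q$, so $K\le2N-2$. Let $G=(g_s(a+a'))_{a,a'\in W}$. For a vector $c$ on $W$,
$$c^\dagger\Gamma_sc=c^\dagger Gc+|f|^2,\qquad f=\sum_a(-1)^{\langle a,s\rangle}c(a).$$
Each factor $g_{s,j}$ defines a positive semidefinite matrix, because it is a Gram matrix of characters. We use Gershgorin's bound repeatedly: a symmetric $\ell\times\ell$ matrix with unit diagonal and other entries of modulus at most $\mu$ has eigenvalues at least $1-(\ell-1)\mu$. For $\ell\le N-1$, this is at least $\mu$.

If $q\ge4M$, Gershgorin's bound gives $G\succeq I/2$. Otherwise $q^{-2}>1/(16M^2)$, and it suffices to prove $\Gamma_s\succeq q^{-2}I$. The following three cases are exhaustive.

**Case 1: on some block $j$ with $s_j\ne0$, the labels in $W$ take at most $N-1$ values.**

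On these values, the factor $g_{s,j}$ is at least $\mu I$. So $c^\dagger Gc$ is at least $\mu$ times the sum of the forms of the remaining blocks on the fibres $\{a\in W:a_j=z\}$.

The fibres over $z$ and $z+s_j$ have equal size, so each has at most $N-1$ elements. A second application of Gershgorin's bound gives $G\succeq\mu^2I\succeq q^{-2}I$.

**Case 2: $s$ is nonzero on two blocks, and the labels take at least $N$ values on each.**

Fix one of these blocks, and let $n_z$ be the sizes of its nonempty fibres. We have $\sum_z(n_z-1)\le K-N\le N-2$. The fibres come in equal pairs, so $n_z\le N/2$. The number of ordered pairs of distinct labels that agree on this block is therefore
$$\sum_zn_z(n_z-1)\le N(N-2)/2.$$

Two labels that differ on exactly one block agree on one of our two blocks. So there are at most $N(N-2)=\mu^{-2}-1$ such ordered pairs. Their entries in $G$ have modulus at most $\mu$. All other off-diagonal entries have modulus at most $\mu^2$. Since $K\le2/\mu$,
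$$\|G-I\|_F^2\le1-\mu^2+K^2\mu^4\le1+3\mu^2.$$
The matrix $G-I$ is traceless. By Cauchy–Schwarz, each of its eigenvalues $\xi$ satisfies
$$\xi^2\le(1-1/K)\|G-I\|_F^2\le(1-\mu/2)(1+3\mu^2)\le1-\mu/14.$$
Hence $G\succeq(\mu/28)I\succeq q^{-2}I$, using $q\ge16$.

**Case 3: $s$ is nonzero on only one block $j$.**

Since $a$ and $a+s$ agree outside this block, the labels have at most $N-1$ distinct restrictions to the other blocks. By (3.3), the Gram matrix of these restrictions has off-diagonal entries of modulus at most $1/(2N-1)$. It is therefore at least $I/2$.

Group the labels by their restriction outside block $j$ and by the value of $\langle a,s\rangle$. Let $c_\ell$ be the part of $c$ on group $\ell$, and let $t_\ell$ be the sum of its entries.

On block $j$, the matrix of $g_{s,j}$ splits over the two values of $\langle a_j,s_j\rangle$. Each part has size $N_j=q_j/2\ge N$ and equals $\frac{N_j}{N_j-1}(I-J/N_j)$, where $J$ is the all-ones matrix. It follows that
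$$c^\dagger Gc\ge\frac12\sum_\ell E_\ell,\qquad E_\ell=\|c_\ell\|^2-\frac{|t_\ell|^2}{N_j}\ge0.$$
A group with at most $N-1$ elements has $E_\ell\ge\|c_\ell\|^2/N$. If all groups are this small, we are done.

Otherwise exactly one group, numbered $0$, has at least $N$ elements. The rest of $c$, which we call $c'$, has at most $N-2$ entries. Now $\pm t_0$ equals $f$ minus a signed sum of the entries of $c'$. So $|t_0|^2\le(N-1)(|f|^2+\|c'\|^2)$, and
$$E_0\ge\|c_0\|^2-\|c'\|^2-|f|^2.$$
Since also $E_0\ge0$,
$$\sum_\ell E_\ell\ge\frac{E_0}{2N}+\frac{\|c'\|^2}N\ge\frac{\|c\|^2-|f|^2}{2N}.$$
Thus $c^\dagger Gc+|f|^2\ge\|c\|^2/(4N)\ge q^{-2}\|c\|^2$. ∎

# Appendix C. Gauge Orbit Analysis

## C.1 Physical Gauges

*Proof of Lemma 4.1.* The only shifts in $\mathcal K^x$ are $0$ and the labels $Z_jZ_k$ of edges. The part with shift $Z_jZ_k$ is
$$\mathcal A^x_{jk}\otimes\mathcal R_k+\mathcal R_j\otimes\mathcal A^x_{kj}.\tag{C.1}$$
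By (3.1), the terms $Z\rho$ and $\rho Z$ have coefficient $1/q$ in both $\mathcal U$ and $\mathcal V$. In $\mathcal R$, their coefficients are $-i/2$ and $i/2$. Therefore
$$\chi_{Z_j,Z_k}=\frac i{2q}\big(\varphi_{jk}(x_j)-\varphi_{kj}(x_k)\big),\qquad h_{Z_jZ_k}=\frac{\varphi_{jk}(x_j)+\varphi_{kj}(x_k)}{2q}.\tag{C.2}$$
Each of $\mathcal J^x_{jk}$ and $\mathcal J^x_{kj}$ contributes $1/(2q)$ to the diagonal entry at $Z_j$, while $\mathcal N_j/d$ contributes $-1/q$. So $\chi_{Z_j,Z_j}=0$.

**Part 1.** The map $\mathcal K^x$ preserves Hermiticity and annihilates the trace. For each edge, the Chi matrix of $\mathcal J^x_{jk}+\mathcal J^x_{kj}$ is positive semidefinite. By (C.2) and (4.4), its rows at $Z_j$ and $Z_k$ have no off-diagonal entries.

Adding $(\mathcal N_j+\mathcal N_k)/d$ sets these two rows to zero and adds nonnegative diagonal entries elsewhere. This preserves positivity. The multiples of $\mathcal I$ affect only $\chi_{00}$. So each edge contributes a Lindbladian, and (C.2) gives its Hamiltonian coefficient.

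**Part 2.** Let $\mathcal L'=\mathcal G_\lambda\mathcal K\mathcal G_\lambda^{-1}$, and define
$$x_j=\frac{\lambda([m])}{\lambda([m]\setminus\{j\})}.$$
The gauge acts separately on each shift and fixes shift $0$. So $\mathcal L'$ has the same shifts and the same diagonal as $\mathcal K$. In particular, every label with a positive diagonal entry is supported within one block or one edge.

Fix an edge $\{j,k\}$ with shift $s$. Suppose that $\chi'_{a,a+s}\ne0$ and that $a$ is nontrivial on a third block $l$. Then $a+s$ is also nontrivial on $l$, and by positivity both labels have positive diagonal entries. One of the two labels is nontrivial on $j$, and one is nontrivial on $k$. So $l$ is adjacent to both $j$ and $k$, which is impossible in a triangle-free graph. Hence the shift-$s$ part of $\mathcal L'$ acts as the identity outside blocks $j,k$.

This part is therefore determined by its action on Paulis that are nontrivial on all other blocks. The map $\mathcal R_k$ kills the identity and has traceless output. So on these Paulis, $\mathcal U_j\otimes\mathcal R_k$ changes the pattern from $[m]\setminus\{j\}$ to $[m]$, and $\mathcal V_j\otimes\mathcal R_k$ does the reverse. The gauge multiplies them by $x_j$ and $1/x_j$. The same holds with $j$ and $k$ exchanged.

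The shift-$s$ part of $\mathcal L'$ thus equals (C.1), and $\mathcal L'=\mathcal K^x$. Finally, $\chi'_{Z_j,Z_j}=0$ forces $\chi'_{Z_j,Z_k}=0$, which is (4.4). ∎

## C.2 Circuits

*Proof of Lemma 4.2.* We first pass to exactly-one-in-three constraints [20]. Write the circuit using AND gates with possibly negated inputs, ending in an AND gate. Replace each gate $z=\ell_1\wedge\ell_2$ by
$$\mathrm{ONE}(z,u,\neg\ell_1),\qquad\mathrm{ONE}(z,v,\neg\ell_2),\qquad\mathrm{ONE}(u,v,w),$$
with new variables $u,v,w$. Over $\{0,1\}$, these say $z+u=\ell_1$, $z+v=\ell_2$ and $u+v+w=1$. For each input they have exactly one solution, and it has $z=\ell_1\wedge\ell_2$. Every constraint involves three distinct variables.

**Variables.** For each variable, make a path with coordinates $o,e,x_0,x_1,\dots,x_\ell$. Here $\ell\ge1$, and each occurrence of the variable gets its own $x_i$ with $i\ge1$. The edges impose
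$$0=e-1/e,\qquad(r+1/r)\,e=x_0+1/x_0,\qquad x_{i-1}=x_i.$$
The vertex $o$ is idle. These equations force $e=1$, and they force all $x_i$ to equal $r$ (true) or all to equal $1/r$ (false). For the output variable, replace the middle equation by $re=x_0$.

**Constraints.** For each constraint, add a vertex with coordinate $y$, joined to its three occurrences. Put $(y_1,y_2,y_3)=(1,r,r^3)$. For $\{i,j,k\}=\{1,2,3\}$, define
$$\phi_i(y)=y+\frac{y_jy_k}y,\qquad T_i=\phi_i(y_i),\qquad F_i=y_j+y_k.$$
Let $\psi_i(x)=\alpha x+\beta/x$ be the unique such function that, on $\{r,1/r\}$, equals $T_i$ when the $i$th literal is true and $F_i$ when it is false. The $i$th edge imposes $\phi_i(y)=\psi_i(x)$.

If the literal is false, this equation says $y\in\{y_j,y_k\}$. If it is true, it says $y\in\{y_i,\,y_jy_k/y_i\}$. The three sets for true literals are $\{1,r^4\}$, $\{r,r^2\}$ and $\{r^3,r^{-2}\}$, which are disjoint.

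So in any solution some literal is false, and $y=y_i$ for some $i$. This value satisfies all three equations exactly when literal $i$ is true and the other two are false. Positive solutions therefore correspond bijectively to satisfying assignments, and they lie in $[1/r,r^3]^m$.

**The graph and the normalization.** The graph has degree at most three. It is triangle-free because the variable vertices form disjoint paths, and each constraint vertex meets three different paths.

The coefficients of $\psi_i$ satisfy
$$\alpha+\beta=\frac{T_i+F_i}{r+1/r},\qquad|\alpha-\beta|=\frac{|T_i-F_i|}{r-1/r}.$$
Here $T_i-F_i=(y_i-y_j)(y_i-y_k)/y_i=\mathcal O((r-1)^2)$. All coefficients in the construction are thus bounded uniformly over $r\in(1,2]$. Multiplying every function by a small absolute constant $\gamma$ gives (4.1). On the edge between $x_0$ and $x_1$, both sides then equal $\gamma r$ or $\gamma/r$, as required. ∎
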